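# On the Boundaries of Bayes Sequential Tests

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Observations $y_1,y_2,\dots$ are drawn independently, at unit cost, from a density $f_0$ (hypothesis $H_0$) or from a density $f_1$ (hypothesis $H_1$). Wrongly accepting $H_1$ costs $a>0$, and wrongly accepting $H_0$ costs $b>0$. It is known [1, 2, 3] that a Bayes test goes on sampling while the posterior probability of $H_0$ stays in an interval $(\pi',\pi'')$. If $a$ and $b$ are given and the densities are arbitrary, which intervals can occur?

Chow and Robbins [1, §6] obtain the restrictions $\pi'\ge 1/a$ and $\pi''\le 1-1/b$. We shall find that the two end points also restrict each other, and shall determine the set of possible intervals exactly (Theorem 2). For instance, when $a=b$ and the interval is non-empty, the error levels $\pi'$ and $1-\pi''$ differ by a factor less than $C\approx1.7237$, however unlike the two densities may be. This constant is best possible.

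The proof rests on a formula for the Bayes risk that holds for all pairs of densities (Theorem 1). The same formula locates the boundaries in terms of a single number $L$ attached to the pair (Theorem 3). It also sharpens, in the case of two hypotheses, a theorem of Lorden [4]. Under a second moment condition, he showed that a test built from $L$ exceeds the Bayes risk by $o(c)$ as the cost $c$ of an observation tends to zero. We obtain $O(c^2\log(1/c))$, uniformly in the prior and with no moment condition. At unit cost, and for $aL,bL\ge3$, we find the exact worst-case ratio of the two risks for a version of his test (Theorem 4).

## 2. The reflected likelihood ratio

By a *pair* we mean the densities $f_0,f_1$, with respect to a $\sigma$-finite measure $\mu$, of two different probability distributions. They need not be mutually absolutely continuous. We write $P_i,E_i$ for probability and expectation under $H_i$. The likelihood ratio of $H_0$ to $H_1$ after $n$ observations is $\Lambda_n$, and $\Lambda=\Lambda_1$.

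For $1\le w\le\infty$ put $[z]=\min(\max(z,1),w)$. Let $\xi,\xi_1,\xi_2,\dots$ be independent, identically distributed and non-negative, with $E\xi\le1$. Put $Z_n=\xi_1\cdots\xi_n$, $Z_0=R^0=1$, and

$$(1)\qquad R^n=[\xi_1[\xi_2\cdots[\xi_n]\cdots]],\qquad R=R(w)=\lim_{n\to\infty}R^n .$$

The limit exists because $R^n$ is non-decreasing in $n$. This is Loynes's construction [6] of a stationary law. We have $R(w)\le R(\infty)=\sup_n Z_n$, and since $Z_n$ is a non-negative supermartingale,

$$(2)\qquad P(R(\infty)\ge z)\le 1/z\qquad(z>0).$$

**Lemma 1.** (a) *If $R$ and $\xi$ are independent, then $[R\xi]$ has the law of $R$.*

(b) *If $w\le w'<\infty$, then $R(w)\le R(w')\le (w'/w)R(w)$.*

(c) *If $1<w<\infty$ and $p=P(R>1)$, then $ER\le j(1-p)+p^jw$ for $j=0,1,2,\dots$.*

*Proof.* We have $R=[\xi_1R']$, where $R'$ is formed from $\xi_2,\xi_3,\dots$. This gives (a). Part (b) follows by induction on $n$ from monotonicity and the inequality $\min(\max(xz,1),xw)\le x[z]$ for $x\ge1$.

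For (c) we use the duality between reflection and absorption (cf. [7]): if $1\le z<w$, then $R^n>z$ exactly when the sequence $Z_1,\dots,Z_n$ leaves $(z/w,z]$ and first does so upwards. To check this, note that $R^n>z$ holds if $\xi_1>z$ and fails if $\xi_1\le z/w$. In the remaining case it reduces to the same statement for $\xi_2,\dots,\xi_n$ and the level $z/\xi_1\in[1,w)$.

Let $\tau$ be the first exit time of $Z_n$ from $(1/w,1]$, and let $F=\{\tau<\infty,\ Z_\tau>1\}$. Then $F=\{R>1\}$. On $F$, let $R'$ be formed from $\xi_{\tau+1},\xi_{\tau+2},\dots$. Removing the upper barrier from the first $\tau$ brackets in (1) gives

$$R\le\max(1,Z_1,\dots,Z_{\tau-1},Z_\tau R')=Z_\tau R'.$$

Given $F$, the variable $R'$ has the law of $R$ and is independent of $Z_\tau$. Also $E(Z_\tau;F)\le1$. Put $\psi(z)=E\min(R,z)$. Conditioning on $R'$, we obtain

$$\psi(z)\le 1-p+E\big(\min(Z_\tau R',z);F\big)\le 1-p+\psi(pz).$$

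Apply this $j$ times, starting from $ER=\psi(w)$, and use $\psi(z)\le z$. ∎

Let $R_1$ be the variable (1) when $\xi$ has the law of $\Lambda$ under $P_1$, and let $R_0$ be the variable (1) when $\xi$ has the law of $1/\Lambda$ under $P_0$. We take $R_0$ and $R_1$ independent. Let $Y_i$ be the product of $R_i$ with an independent copy of the corresponding $\xi$. Define

$$\theta_i(w)=ER_i,\qquad \kappa_i(w)=E(1-Y_i)^+,$$

$$D(x,z)=\min(x,z)-\int\min(xf_0,zf_1)\,d\mu\qquad(x,z\ge0).$$

The function $D$ is non-negative and homogeneous of degree one.

**Lemma 2.** *For $1\le w\le\infty$ the numbers $\kappa_0(w)$ and $\kappa_1(w)$ have a common value $\kappa=\kappa(w)$. For all finite $z\ge0$,*

$$(3)\qquad ED(R_1,z)\le\kappa,\qquad ED(z,R_0)\le\kappa,$$

*with equality when $1\le z\le w$. Moreover,*

$$(4)\qquad P(R_i=1)\ge\kappa\qquad(i=0,1).$$

*Proof.* By Lemma 1(a),

$$ED(R_1,z)=E\big(\min([Y_1],z)-\min(Y_1,z)\big).$$

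The integrand is at most $(1-Y_1)^+$, and equals it when $1\le z\le w$. This proves the first half of (3) with $\kappa_1$ in place of $\kappa$. By symmetry the second half holds with $\kappa_0$. Since $R_0$ and $R_1$ both lie in $[1,w]$, it follows that $\kappa_1=ED(R_1,R_0)=\kappa_0$. Finally, $P(R_i=1)\ge P(Y_i\le1)\ge\kappa$. ∎

At $w=1$ we have $\kappa(1)=\int(f_1-f_0)^+d\mu$, the total variation distance, which we denote by $\Delta$. At $w=\infty$ we shall meet Lorden's number [4],

$$(5)\qquad L=\exp\Big(-\sum_{n=1}^\infty \frac{e_n}{n}\Big),\qquad e_n=P_1(\Lambda_n>1)+P_0(\Lambda_n\le1).$$

Here $e_n$ is the integral of the minimum of the two joint densities of $y_1,\dots,y_n$. Put $\varphi(z)=\int f_0^zf_1^{1-z}d\mu$. Then $\varphi(z)<1$ for $0<z<1$ and $e_n\le\varphi(1/2)^n$, so that $L>0$.

**Lemma 3.** *On $[1,\infty)$ the function $\kappa$ is continuous and non-increasing, and $\theta_0,\theta_1$ are continuous and non-decreasing. Also $\kappa(\infty)=L$, and*

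$$(6)\qquad (1-1/w)\,\kappa(w)\le L\le\kappa(w).$$

*Proof.* The first assertion follows from Lemma 1(b).

Take $w=\infty$ and $0<z<1$. Spitzer's identity [8] for the random walk $\log Z_n$ states that, for $0<x<1$,

$$\sum_{n\ge0}x^nE\max_{j\le n}Z_j^z=\exp\sum_{n\ge1}\frac{x^n}{n}E\max(1,Z_n^z).$$

If $\xi$ can vanish, replace it by $\max(\xi,\varepsilon)$ and let $\varepsilon\to0$ in each coefficient. Multiplying by $1-x$ and letting $x\uparrow1$, we get

$$ER^z=\exp\sum_{n\ge1}n^{-1}E(Z_n^z-1)^+.$$

Now $E_1(\Lambda_n^z-1)^++E_0(\Lambda_n^{z-1}-1)^+=\varphi(z)^n-e_n$. Hence

$$ER_1^z\cdot ER_0^{1-z}=\frac{L}{1-\varphi(z)}.$$

By Lemma 1(a), $(1-\varphi(z))ER_1^z=E([Y_1]^z-Y_1^z)=E(1-Y_1^z)^+$. Therefore

$$L=E(1-Y_1^z)^+\cdot ER_0^{1-z}.$$

As $z\uparrow1$ the right side tends to $\kappa(\infty)$, by (2) and dominated convergence.

By the equality in (3) for $w=\infty$, we now have $L=ED(R_1(w),R_0(\infty))$ for every $w$. Condition on $R_0(\infty)$ and use (3) and $D\ge0$. This gives

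$$\kappa(w)P(R_0(\infty)\le w)\le L\le\kappa(w),$$

and (6) follows from (2). ∎

## 3. The boundaries and the risk

Let $\pi=\pi_0$ be the prior probability of $H_0$, and $\pi_n$ its posterior probability after $n$ observations. A test with sample size $N\ge0$ and error probabilities $\alpha_0,\alpha_1$ has risk

$$\pi(a\alpha_0+E_0N)+(1-\pi)(b\alpha_1+E_1N).$$

With the best terminal decision this equals $E(h(\pi_N)+N)$, where $h(t)=\min(at,b(1-t))$; see [1, §6]. Let $g(\pi)$ be the least risk. We call $\{t:g(t)<h(t)\}$ the *Bayes interval*.

To an interval $(\pi',\pi'')$ with $0<\pi'<\pi''<1$ we attach the numbers

$$(7)\qquad u=\frac{1-\pi'}{\pi'},\qquad v=\frac{\pi''}{1-\pi''},\qquad w=uv>1 .$$

**Theorem 1.** *Let a pair and losses $a,b>0$ be given. If $\Delta\le1/a+1/b$, the Bayes interval is empty. Otherwise it is non-empty, and is the only interval $(\pi',\pi'')$ for which*

$$(8)\qquad a\kappa(w)=u+\theta_1(w),\qquad b\kappa(w)=v+\theta_0(w).$$

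*The first exit time $s$ of $\pi_n$ from this interval is then optimal, and for $0\le t\le1$,*

$$(9)\qquad g(t)=\frac1{\kappa(w)}\,E\Big(\min\big(tR_1,(1-t)v\big)+\min\big(tu,(1-t)R_0\big)\Big).$$

*Conversely, any interval satisfying (8) is the Bayes interval.*

*Proof.* Suppose that (8) holds, and call the right side of (9) $\gamma(t)$.

Replacing each minimum by its first argument gives $\gamma(t)\le at$. If $t\le\pi'$, then $tu\le1-t$. Since $1\le R_i\le uv$, the first arguments are then the smaller ones, and $\gamma(t)=at$. If $t>\pi'$ the inequality is strict, because $P(R_0=1)>0$. In the same way $\gamma(t)\le b(1-t)$, with equality exactly when $t\ge\pi''$. Thus $\gamma\le h$, with strict inequality exactly on $(\pi',\pi'')$.

Let $\Gamma(t)$ be the expectation of $\gamma(\pi_1)$ when $\pi_0=t$. The corresponding expectation of $\min(x\pi_1,z(1-\pi_1))$ is $\int\min(txf_0,(1-t)zf_1)\,d\mu$. Hence for $0<t<1$,

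$$\gamma(t)-\Gamma(t)=\frac{t}{\kappa}\,ED\Big(R_1,\frac{(1-t)v}{t}\Big)+\frac{1-t}{\kappa}\,ED\Big(\frac{tu}{1-t},R_0\Big).$$

By Lemma 2 this is at most 1. It equals 1 on $[\pi',\pi'']$, where both $(1-t)v/t$ and $tu/(1-t)$ lie in $[1,w]$. At $t=0$ and $t=1$ we have $\gamma=\Gamma$.

It follows that $\gamma(\pi_n)+n$ is a submartingale, and is a martingale when stopped at $s$. Since $\gamma$ is bounded, every $N$ with $EN<\infty$ satisfies

$$\gamma(\pi)\le E(\gamma(\pi_N)+N)\le E(h(\pi_N)+N).$$

For the same reason $Es<\infty$, and equality holds throughout for $N=s$. Thus $g=\gamma$, and $(\pi',\pi'')$ is the Bayes interval.

It remains to decide when (8) can be solved. Its solutions correspond to the zeros $w>1$ of

$$\big(a\kappa(w)-\theta_1(w)\big)^+\big(b\kappa(w)-\theta_0(w)\big)^+-w .$$

By Lemma 3 this function is continuous and strictly decreasing, and tends to $-\infty$. Its value at $w=1$ is $(a\Delta-1)^+(b\Delta-1)^+-1$, which is positive exactly when $\Delta>1/a+1/b$. In that case there is just one solution.

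If $\Delta\le1/a+1/b$, the expected decrease of $h(\pi_n)$ in one step from $t$ is

$$D(at,b(1-t))\le\Delta h(t)\le\Delta\frac{ab}{a+b}\le1.$$

Then $h(\pi_n)+n$ is a submartingale and $g=h$. ∎

Read from right to left, (8) gives the losses that make a prescribed interval the Bayes interval of a given pair. The existence of such losses is the key lemma of Wald and Wolfowitz [2]; see also [9]. Explicit solutions of the Bayes problem are known for special models, notably the Wiener and Poisson processes [10], and the difficulty of finding the boundaries in general is remarked on in [11]. What we shall exploit is that the same coefficient $\kappa$ appears in both equations (8).

Let

$$A=a\pi',\qquad B=b(1-\pi'')$$

be the expected losses from stopping at the two boundaries. Then (8) becomes

$$(10)\qquad \kappa A=1+\pi'(\theta_1-1),\qquad \kappa B=1+(1-\pi'')(\theta_0-1).$$

## 4. An extremal example

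For $0<k\le1$ and $1<w<\infty$ put

$$(11)\qquad \Theta(k,w)=\min_{j=0,1,2,\dots}\big(jk+(1-k)^jw\big),$$

with $0^0=1$.

**Lemma 4.** *The function $\Theta(k,w)$ is non-increasing in $k$. For every pair,*

$$(12)\qquad 1\le\theta_i(w)\le\Theta(\kappa(w),w)\qquad(i=0,1).$$

*Proof.* Locally in $k$, (11) is a minimum of finitely many polynomials. If $j\ge1$ attains the minimum, comparison with $j-1$ gives $(1-k)^{j-1}w\ge1$. The derivative $j(1-(1-k)^{j-1}w)$ of the $j$th polynomial is then non-positive. For $j=0$ the derivative is zero. This proves the first assertion.

By Lemma 1(c), $\theta_i\le\Theta(P(R_i=1),w)$, and (12) follows from (4). ∎

Now let the observations take three values, with probabilities

$$(13)\qquad f_0=(0,\ q,\ 1-q),\qquad f_1=(k,\ 1-k,\ 0),\qquad 1-k\le q\le1 .$$

Suppose first that $k<1$. The values of $\Lambda$ are $0$, $\lambda=q/(1-k)\ge1$, and $\infty$. Under $P_0$ we have $1/\Lambda\le1$, so $R_0=1$. From (1) we have $R_1=\min(\lambda^J,w)$, where $P(J\ge j)=(1-k)^j$. Also $Y_1<1$ only when its factor $\xi$ vanishes. Thus

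$$(14)\qquad \kappa(w)=L=k,\qquad\theta_0(w)=1,\qquad\theta_1(w)=E\min(\lambda^J,w).$$

The last quantity is continuous in $q$, and equals 1 at $q=1-k$. At $q=1$ it equals $jk+(1-k)^jw$, where $j$ is the least integer with $\lambda^j\ge w$. By (11) and (12) it is then equal to $\Theta(k,w)$. So *as $q$ varies, $\theta_1(w)$ takes every value in $[1,\Theta(k,w)]$*. For $k=1$ the two distributions are mutually singular, $\kappa=\theta_0=\theta_1=\Theta=1$, and the same conclusion holds.

When $q=1$ and $k<1$ we have $(1-k)/z\le P(\lambda^J>z)<1/z$ for $z\ge1$. Integrating over $[1,w]$ gives

$$(15)\qquad 1+(1-k)\log w\le\Theta(k,w)<1+\log w,$$

which is also true for $k=1$.

## 5. The possible intervals

We can now answer the question of the introduction.

**Theorem 2.** *Let $a,b>0$ and $0<\pi'<\pi''<1$. Put $A=a\pi'$ and $B=b(1-\pi'')$, and define $w$ by (7). There is a pair whose Bayes interval is $(\pi',\pi'')$ if and only if $A\ge1$, $B\ge1$, and*

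$$(16)\qquad \frac AB\le1+\pi'\big(\Theta(1/B,w)-1\big),\qquad \frac BA\le1+(1-\pi'')\big(\Theta(1/A,w)-1\big).$$

*Every such interval is obtained from a pair (13), or from such a pair with $f_0$ and $f_1$ interchanged.*

*Proof.* Suppose that $(\pi',\pi'')$ is the Bayes interval of some pair. By (10), $\kappa B\ge1$. Since $\kappa\le1$, we have $B\ge1$. By (10) and Lemma 4,

$$\frac AB\le\kappa A\le1+\pi'\big(\Theta(\kappa,w)-1\big)\le1+\pi'\big(\Theta(1/B,w)-1\big).$$

The other two conditions follow by symmetry.

Conversely, let the conditions hold. By symmetry we may suppose that $A\ge B$. Take $k=1/B$ in (13). By (16), the number $1+(A/B-1)/\pi'$ lies in $[1,\Theta(k,w)]$, so we can choose $q$ to make $\theta_1(w)$ equal to it. Since $\kappa=1/B$ and $\theta_0=1$, both equations (10) hold. By Theorem 1 the Bayes interval is $(\pi',\pi'')$. ∎

The conditions $A\ge1$ and $B\ge1$ are those of [1]. The further conditions (16) take a simpler form if only the ratio of the losses is prescribed.

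**Corollary 1.** *Every non-empty Bayes interval satisfies*

$$(17)\qquad \frac1{1+(1-\pi'')\log w}<\frac{a\pi'}{b(1-\pi'')}<1+\pi'\log w .$$

*Conversely, if an interval and a ratio $a/b$ satisfy (17), then for all sufficiently large losses in that ratio the interval is the Bayes interval of some pair.*

*Proof.* Combine Theorem 2 with (15). For the converse, note that $\Theta(k,w)\to1+\log w$ as $k\to0$. ∎

**Corollary 2.** *Let*

$$C=\max\Big\{\frac{1+v}{1+u}:\ u,v>0,\ \ v-\log v\le u+\log u\Big\}\approx1.7237 .$$

*If $a=b$, every non-empty Bayes interval satisfies*

$$\frac1C<\frac{\pi'}{1-\pi''}<C .$$

*No smaller constant serves for all pairs and all $a$.*

*Proof.* We have $\pi'/(1-\pi'')=(1+v)/(1+u)$, and for $a=b$ condition (17) reads

$$(18)\qquad |u-v|<\log u+\log v .$$

The set $K$ in the definition of $C$ is closed and convex. Its part with $u$ bounded is compact, and $\limsup(1+v)/(1+u)\le1$ as $u\to\infty$ in $K$. Hence the maximum exists. It is attained only on the boundary of $K$, where a line through $(-1,-1)$ touches $K$ from above. The conditions for this are

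$$v-\log v=u+\log u,\qquad v-1/v=u+2+1/u,$$

which give $u\approx2.57$, $v\approx5.15$ and the stated value of $C$.

A point satisfying (18) is interior to $K$. This proves the upper bound, and the lower bound follows by symmetry. Interior points of $K$ near the maximum satisfy (18), so by Corollary 1 they come from Bayes intervals. ∎

## 6. Application to Lorden's test

We now fix the pair and ask where its Bayes interval lies. Put $\bar a=aL$ and $\bar b=bL$.

**Theorem 3.** *If the Bayes interval $(\pi',\pi'')$ is non-empty, then*

$$(19)\qquad 1-\frac1w\le\bar a\pi'<1+\pi'\log w,\qquad 1-\frac1w\le\bar b(1-\pi'')<1+(1-\pi'')\log w .$$

*If $1/\bar a+1/\bar b<1$, the interval is non-empty and $w<\bar a\bar b$. In particular, if $a=b$ and $aL>2$, then both $1/\pi'$ and $1/(1-\pi'')$ lie between*

$$aL-2\log(aL)\qquad\text{and}\qquad aL+2 .$$

*Proof.* Multiply (10) by $L/\kappa$ and use (6), (12) and (15). This gives (19).

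Let $1/\bar a+1/\bar b<1$. Then $\Delta\ge L>1/a+1/b$, so the interval is non-empty. If $w\ge\bar a\bar b$, then $w-1>\max(\bar a,\bar b)$. By (8) and (6),

$$u\le\frac{\bar aw}{w-1}-1<\bar a,$$

and likewise $v<\bar b$. This contradicts $uv=w$.

Finally, (19) gives $-\log w<1/\pi'-\bar a\le(1+u)/(uv)$. When $a=b$, (18) implies $u,v>1$, so the right side is less than 2. The other boundary is treated in the same way. ∎

The number $L$ is comparable with a more familiar quantity, the squared Hellinger distance $H=1-\int\sqrt{f_0f_1}\,d\mu$. The proof uses Fourier inversion, a standard device for series like (5) (cf. [12]).

**Lemma 5.** *For every pair, $H\le L\le4H$.*

*Proof.* Let $X$ be a standard Cauchy variable and $z=(1+iX)/2$. Then $\min(p,q)=E(p^zq^{1-z})$ for $p,q\ge0$, the product being read as 0 when $pq=0$. Hence $e_n=E\varphi(z)^n$. Since $|\varphi(z)|\le1-H$, we may sum the series in (5), and

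$$\log L=E\log|1-\varphi(z)|\ge\log H.$$

The function $x\mapsto zx+1-z-x^z$ vanishes with its derivative at $x=1$. The modulus of its second derivative is $1+X^2$ times the second derivative of $(x+1)/2-\sqrt x$. Integrating twice, putting $x=f_0/f_1$, and using continuity where a density vanishes, we get

$$|zf_0+(1-z)f_1-f_0^zf_1^{1-z}|\le(1+X^2)\Big(\frac{f_0+f_1}2-\sqrt{f_0f_1}\Big).$$

Thus $|1-\varphi(z)|\le(1+X^2)H$. The upper bound follows from $E\log(1+X^2)=\log4$. ∎

Theorem 3 suggests the rule

$$\ell=\text{first } n\ge0\text{ such that }h(\pi_n)\le1/L .$$

For $\bar a,\bar b\ge3$ it samples while $1/\bar a<\pi_n<1-1/\bar b$, accepting $H_1$ at the lower end and $H_0$ at the upper end. Let $r(\pi)$ be its risk.

**Theorem 4.** *Suppose that $\bar a,\bar b\ge3$, and put*

$$\delta=\frac{\log\big((\bar a-1)(\bar b-1)\big)}{\min(\bar a,\bar b)} .$$

(i) *For every prior $\pi$, $r(\pi)\le(1+\delta)g(\pi)$. For given values of $\bar a$ and $\bar b$, no smaller factor serves for all pairs and priors.*

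(ii) *If $\log(\bar a\bar b)\le\frac12\min(\bar a,\bar b)$, then $r(\pi)-g(\pi)\le3\delta/L$ for every prior $\pi$.*

(iii) *Fix a pair with $I=E_0\log\Lambda<\infty$, and let $a,b\to\infty$ in a fixed ratio. Then $\sup_\pi(r(\pi)-g(\pi))$ is of exact order $(\log a)/a$.*

*Proof.* In this proof $\kappa,\theta_0,\theta_1$ are evaluated at $w_*=(\bar a-1)(\bar b-1)$. By Theorem 1, $\ell$ is a Bayes test for the losses

$$a_*=\frac{\bar a-1+\theta_1}{\kappa},\qquad b_*=\frac{\bar b-1+\theta_0}{\kappa}.$$

Put $m=\kappa/L$. We have $w_*-1\ge\min(\bar a,\bar b)$ and $\log w_*>1$, so that $1/(w_*-1)\le\delta$. By (6), (12) and (15),

$$(20)\qquad 1\le m\le\frac{w_*}{w_*-1}\le1+\delta,\qquad a\le ma_*\le(1+\delta)a,\qquad b\le mb_*\le(1+\delta)b .$$

Let $s$ be the Bayes test for $a,b$. Let $Q_\ell$ and $Q_s$ be the values of $\pi a\alpha_0+(1-\pi)b\alpha_1$ for the two tests. The optimality of $\ell$ for $a_*,b_*$, together with (20), gives

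$$(21)\qquad mE\ell+Q_\ell\le mEs+(1+\delta)Q_s .$$

The left side is at least $r(\pi)$ and the right side is at most $(1+\delta)g(\pi)$. This is the inequality in (i).

Dividing (21) by $m$ gives

$$r(\pi)-g(\pi)\le\delta Q_s+(1-1/m)Q_\ell\le\delta(Q_s+Q_\ell).$$

Here $Q_\ell=Eh(\pi_\ell)\le1/L$ and $Q_s\le\max(A,B)$. Under the hypothesis of (ii), Theorem 3 gives $1/\pi'>\bar a-\log(\bar a\bar b)\ge\bar a/2$. Thus $A\le2/L$, and likewise $B\le2/L$. This proves (ii), and with it the upper bound in (iii).

For the lower bounds, let $g_*$ be the Bayes risk for $a_*,b_*$, and let $\alpha_0,\alpha_1$ be the error probabilities of $\ell$. Then

$$(22)\qquad r(\pi)-a\pi=\big(g_*(\pi)-a_*\pi\big)+(a_*-a)\pi(1-\alpha_0)-(b_*-b)(1-\pi)\alpha_1 .$$

We let $\pi\downarrow1/\bar a$. The first term on the right tends to 0, since $g_*$ is continuous by (9). Also $g(\pi)\le a\pi\to1/L$.

To finish (i), suppose by symmetry that $\bar a\le\bar b$. Take the pair (13) with $q=1$, and the losses $a=\bar a/k$, $b=\bar b/k$. Then $\alpha_0=0$ for $\pi>1/\bar a$, and (14) gives $b_*=b$ and $a_*-a=(\Theta(k,w_*)-1)/k$. By (22),

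$$\liminf_{\pi\downarrow1/\bar a}\frac{r(\pi)}{g(\pi)}\ge1+\frac{\Theta(k,w_*)-1}{\bar a}.$$

By (15) the right side tends to $1+\delta$ as $k\to0$.

To finish (iii), note that $I<\infty$ implies $E_1\Lambda=1$. Hence $EY_1=E[Y_1]$, where the brackets denote truncation to $[1,w_*]$, and so $E(Y_1-w_*)^+=\kappa$. The convex function $\chi(x)=x\log x-x$ satisfies $\chi(x)-\chi([x])\ge(x-w_*)^+\log w_*$. By Lemma 1(a),

$$\theta_1I=E\chi(Y_1)-E\chi(R_1)\ge\kappa\log w_* .$$

Together with (6) this gives

$$a_*-a\ge\frac{\log w_*}{I}-\frac1L-\frac a{w_*}=\frac{(2+o(1))\log a}{I}.$$

For $\pi>1/\bar a$, (4) gives

$$1-\alpha_0\ge P_0(\Lambda_n\ge1\text{ for all }n)=P(R_0(\infty)=1)\ge L.$$

By (2), $(1-\pi)\alpha_1\le\pi/(\bar b-1)$, and by (20), $b_*-b\le\delta b$. So for large $a$, (22) yields

$$\sup_\pi\big(r(\pi)-g(\pi)\big)\ge\frac1{\bar a}\Big((a_*-a)L-\frac{\delta b}{\bar b-1}\Big)\ge\frac{(2+o(1))\log a}{Ia}.\qquad∎$$

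When $a=b$ we have $\delta=2\log(\bar a-1)/\bar a<0.557$. Thus for equal losses with $aL\ge3$, the risk of $\ell$ is at most $1.557$ times the Bayes risk, for every pair and prior.

Lorden's own test has the odds $u=\bar a$, $v=\bar b$ in place of our $\bar a-1$, $\bar b-1$. The inequalities in (i) and (ii) hold for it with the same proof, on taking $w_*=\bar a\bar b$ and $\delta=(1+\log w_*)/\min(\bar a,\bar b)$.

In his normalization the losses $a_0,b_0$ are fixed and an observation costs $c$. Thus $a=a_0/c$, $b=b_0/c$, and all risks are multiplied by $c$. His theorem [4, Theorem 1], for which see also [5], applies to any finite number of hypotheses. It gives an excess risk $o(c)$ when the log likelihood ratios have finite second moments. For two hypotheses, (ii) gives $O(c^2\log(1/c))$, uniformly over all priors and over all pairs for which $L$ (equivalently, by Lemma 5, the Hellinger distance) is bounded away from zero.
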